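# Bellman Contraction Rules Out Bad Local Minima in Moment-Matching Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-matching distributional reinforcement learning represents a return distribution by $N$ equally weighted particles, which it moves by gradient steps on a maximum mean discrepancy (MMD). Its theory has concentrated on kernels for which the Bellman operator contracts, leaving open whether the nonconvex particle loss can be minimized. In this paper, we show that for scalar returns contraction also solves the optimization problem. For every smooth shift-invariant kernel whose contraction factor is a power of the discount, and every compactly supported target, every local minimum of the particle loss has MMD $O(1/N)$. For the multiquadric kernel with parameter $h$ and a target of diameter $L$, the bound is $hL/(\sqrt2N)$. For this kernel the order $1/N$ is optimal, and plain gradient descent attains it from every initialization with distinct particles. We also show that a smooth metric kernel with bounded gradient can have bad local minima when contraction is dropped. Finally, we obtain a sample-based policy evaluation algorithm with error $O(1/N)$ and polynomial cost, and an error bound of $O(\log^2N/N)$ for the limits of the unmodified online algorithm.

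## 1 Introduction

A reinforcement learning agent judges its actions by the discounted rewards that follow them. Classical methods estimate the mean of this return, while distributional methods estimate its whole law (Bellemare et al., 2017).

A distributional algorithm repeats two operations. It applies the distributional Bellman operator to obtain a target, and it fits a finite representation to that target. In moment matching (Nguyen-Tang et al., 2021), the representation is a set of equally weighted particles, and the fit is gradient descent on the squared MMD.

The first operation is well understood. Killingberg & Langseth (2023) proved that the Bellman operator contracts under the multiquadric kernel, which is smooth and performs well in practice. Debes & Tuytelaars (2026) characterized the kernels that give a contraction. The second operation is a nonconvex problem, and an algorithm that stops in a poor local minimum gains nothing from a contracting operator.

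Our main contribution is to show that the two operations are linked. The scaling inequality behind Bellman contraction forces every local minimum of the particle loss to have error $O(1/N)$. The target needs no density, smoothness or separation property. This matters because return distributions are often atomic or singular. We then use the result to prove guarantees for algorithms that work with finitely many particles and sampled transitions.

## 2 Background

This section fixes notation and reviews what is known about optimizing particles in MMD.

### 2.1 Distributional Reinforcement Learning

We evaluate a fixed policy $\pi$ with discount $\gamma\in(0,1)$. Let $\mathcal S$ be a finite set of states, or of state-action pairs. From $s\in\mathcal S$, a reward and a successor $(R,S')$ are drawn from $P(\cdot\mid s)$, where $R\in[r_-,r_+]$ and $r_-<r_+$. The distributional Bellman operator maps a family of laws $\mu=(\mu_s)$ to

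$$(\mathcal T^\pi\mu)_s=\operatorname{Law}(R+\gamma Z),\qquad Z\mid (R,S')\sim\mu_{S'}.$$

The return distributions $\eta^\pi$ are a fixed point of $\mathcal T^\pi$. They are supported in $[r_-/(1-\gamma),\,r_+/(1-\gamma)]$.

### 2.2 Moment-matching

**Kernels** We consider conditionally positive definite kernels $k(x,y)=k(0,0)-\phi(x-y)$ on $\mathbb R$, where $\phi$ is even, of class $C^4$, and not identically zero. For a compactly supported signed measure $\sigma$ of total mass zero, put

$$\|\sigma\|^2=-\iint\phi(x-y)\,d\sigma(x)\,d\sigma(y).$$

This defines a seminorm, and $\mathrm{MMD}(\mu,\nu;k)=\|\mu-\nu\|$. By the Lévy–Khinchin formula, there is a positive symmetric measure $\Lambda$ with

$$\phi''(t)=\int e^{i\omega t}\,d\Lambda(\omega),\qquad \|\sigma\|^2=\int\frac{|\hat\sigma(\omega)|^2}{\omega^2}\,d\Lambda(\omega).\tag{1}$$

We write $c_2=\phi''(0)=\Lambda(\mathbb R)$ and $c_4=-\phi^{(4)}(0)=\int\omega^2d\Lambda$. Then $|\phi''|\le c_2$, $|\phi'''|\le\sqrt{c_2c_4}$ and $\|\delta_x-\delta_y\|\le\sqrt{c_2}\,|x-y|$.

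**Definition 2.1.** Such a kernel is *$\alpha$-contractive*, for $\alpha>0$, if

$$\|\gamma_\#\sigma\|^2\le\gamma^\alpha\|\sigma\|^2\tag{2}$$

for all $\gamma\in(0,1)$ and all $\sigma$ as above. Here $\gamma_\#$ is the pushforward by $x\mapsto\gamma x$.

By shift invariance and convexity of the seminorm, (2) implies

$$\|(\mathcal T^\pi\mu)_s-(\mathcal T^\pi\mu')_s\|\le\gamma^{\alpha/2}\sum_{s'}P(s'\mid s)\,\|\mu_{s'}-\mu'_{s'}\|.\tag{3}$$

Conversely, (2) is the case of (3) with one state and zero reward. The definition therefore says exactly that $\mathcal T^\pi$ is a $\gamma^{\alpha/2}$-contraction for every environment and every discount.

The multiquadric kernel (MQ) has $\phi(t)=\sqrt{1+h^2t^2}-1$, so $c_2=h^2$ and $c_4=3h^4$. It is $1$-contractive (Killingberg & Langseth, 2023, proof of Theorem A.1). More generally, $-(1+h^2(x-y)^2)^\beta$ is $2\beta$-contractive for $0<\beta\le1$ (Debes & Tuytelaars, 2026).

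**Pseudo-samples** For a law $\mu$ and a target $\nu$, put $\sigma=\mu-\nu$ and define the *velocity*

$$v(z)=\int\phi'(z-y)\,d\sigma(y).$$

By (1) and the Cauchy–Schwarz inequality,

$$|v'|\le2c_2,\qquad |v'|\le\sqrt{c_4}\,\|\sigma\|.\tag{4}$$

Particles, or pseudo-samples, $x\in\mathbb R^N$ represent the law $\mu_x=\frac1N\sum_i\delta_{x_i}$. The particle loss $J(x)=\frac N2\|\mu_x-\nu\|^2$ satisfies

$$\partial_iJ=-v(x_i),\qquad \partial_i\partial_jJ=\tfrac1N\phi''(x_i-x_j)-\mathbf 1_{i=j}\,v'(x_i).\tag{5}$$

In particular, $\nabla J$ is $3c_2$-Lipschitz.

### 2.3 Guarantees for Particle Methods

**Nonsmooth kernels** For the kernel $-|x-y|$ on the line, moment matching is essentially quantile regression (Lhéritier & Bondoux, 2022), whose temporal-difference version converges (Rowland et al., 2024). Boufadène & Vialard (2025), Chizat et al. (2026) and Rosenzweig et al. (2026) study critical points and convergence for Coulomb, Sobolev and energy kernels. None of these results covers an infinitely smooth kernel such as the MQ.

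**Smooth kernels** Nguyen-Tang et al. (2021) bound the error of globally optimal particles by $O(N^{-1/2})$. Arbel et al. (2019) prove convergence of the MMD flow under conditions on its trajectory. Chen et al. (2025) study the integration error of stationary configurations.

The closest work is that of Logarajah et al. (2026). For the RBF kernel on the line, they show that all local minima become accurate as $N$ grows, provided that the weights are optimized as well as the locations. Their proofs use stationarity in the weights and total positivity of the kernel. Neither is available in our setting.

**Open question** Can gradient descent on equally weighted particles be trusted to find a good fit? Wiltzer et al. (2024) identify the nonconvexity of the loss as the reason that particle MMD temporal-difference learning has lacked a convergence analysis. In Section 3 we answer the question for scalar returns.

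## 3 Theoretical Work

Throughout this section, the kernel is $\alpha$-contractive and $\nu$ is a probability measure on an interval $[A,B]$ of length $L>0$. We prove three properties:

1. A stationary law can have positive MMD only if it has an atom at which $v'>0$.
2. Every local minimum of $J$ has MMD $O(1/N)$.
3. For the MQ, gradient descent from any distinct particles converges to a configuration with MMD $O(1/N)$.

Table 1 compares property 2 with earlier guarantees.

| Work | Setting | Applies to | Particles for MMD $\le\varepsilon$ |
|---|---|---|---|
| Nguyen-Tang et al. | Equal weights | Global minima | $O(\varepsilon^{-2})$ |
| Logarajah et al. | RBF, optimized probability weights | Local minima | $O(\varepsilon^{-4}\log\frac1\varepsilon)$ |
| Logarajah et al. | RBF, optimized unconstrained weights | Local minima | $O(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ |
| Theorem 3.2 | Contractive kernels, equal weights | Local minima | $O(\varepsilon^{-1})$ |

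Table 1: Guarantees for the particle loss. The last rate is optimal for equal weights (Proposition 4.1).

We write $a_+=\max(a,0)$. For $u\in C^1$, we write $u[x,t]=(u(x)-u(t))/(x-t)$, with $u[t,t]=u'(t)$.

The proof rests on three lemmas. The first draws a family of inequalities from contraction. Part (a) is a dilation, or virial, argument of a classical kind. Part (b) applies the same argument to $\sigma$ divided by $x-t$.

**Lemma 3.1.** Let $\sigma$ be finitely supported with total mass zero, and let $v$ be its velocity. For all $m,t\in\mathbb R$,

$$\text{(a)}\quad-\int(x-m)\,v(x)\,d\sigma(x)\ge\frac\alpha2\|\sigma\|^2,\qquad\qquad\text{(b)}\quad\int v[x,t]\,d\sigma(x)\ge0.$$

*Proof.* Put $D(t)=t\phi'(t)$. The two sides of (2) agree at $\gamma=1$. Comparing their derivatives there gives

$$-\iint D(x-y)\,d\rho(x)\,d\rho(y)\ge\alpha\|\rho\|^2\tag{6}$$

for every finitely supported $\rho$ of mass zero.

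Since $\phi'$ is odd, we have $\int v\,d\sigma=0$ and $\int xv\,d\sigma=\frac12\iint D(x-y)\,d\sigma\,d\sigma$. This proves (a).

For (b), continuity in $t$ and translation let us assume $t=0\notin\operatorname{supp}\sigma$. Symmetrizing in $x$ and $y$,

$$\int v[x,0]\,d\sigma=\iint\frac{\phi'(x-y)+\phi'(y)}{x}\,d\sigma\,d\sigma=\iint\frac{D(x)+D(y)-D(x-y)}{2xy}\,d\sigma\,d\sigma.$$

The right side equals $-\frac12\iint D(x-y)\,d\rho\,d\rho$ for the measure $\rho=x^{-1}\sigma-\big(\int x^{-1}d\sigma\big)\delta_0$. This measure has mass zero, so (6) gives (b). $\square$

These inequalities involve $v$ on the support of the target, where stationarity tells us nothing. The second lemma finds a positive combination of them in which all those values cancel. It uses the correspondence between interlacing sequences and probability measures, which goes back to Markov and Krein (see Kerov, 1998). The choice of points was suggested by the factorization of generalized Nevanlinna functions (Dijksma et al., 2000).

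**Definition 3.1.** Let $\mu$ be a finitely supported probability measure on $\mathbb R$. A function $u\in C^1(\mathbb R)$ is *admissible* for $\mu$ if, at every atom $z$ of $\mu$, we have $u(z)=0$ when $A<z<B$, $u(z)\le0$ when $z\le A$, and $u(z)\ge0$ when $z\ge B$.

**Lemma 3.2.** Let $\mu$ be a finitely supported probability measure, let $\nu$ be finitely supported in $(A,B)\setminus\operatorname{supp}\mu$, and let $\sigma=\mu-\nu$. There are $m\in[A,B]$, points $t_1,\dots,t_q\in(A,B)$ and weights $\kappa_j>0$ with $\sum_j\kappa_j\le L^2/4$ such that the linear functional

$$\tau(u)=-\int(x-m)\,u(x)\,d\sigma(x)+\sum_{j=1}^q\kappa_j\int u[x,t_j]\,d\sigma(x)$$

satisfies $\tau(u)\le\sum_j\kappa_j\,\mu(\{t_j\})\,u'(t_j)$ for every admissible $u$.

*Proof.* Consider the nonzero rational function

$$H(z)=\int\frac{d\sigma(y)}{y-z}.$$

Call a zero or pole of $H$ in $(A,B)$ *rising* if $H$ changes sign there from negative to positive, and *falling* if it changes from positive to negative. Every atom of $\nu$ is rising. Every atom of $\mu$ in $(A,B)$ is falling, and the other falling points are zeros of $H$.

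Add $A$ to the rising points if $H>0$ just to the right of $A$. Add $B$ if $H<0$ just to the left of $B$. The rising points $s_j$ and the falling points $t_j$ now interlace:

$$A\le s_0<t_1<s_1<\dots<t_q<s_q\le B,\qquad q\ge0.$$

Define $\Theta$, $m$, $\kappa_j$ and $p_j$ by

$$\Theta(z)=\frac{\prod_{j=0}^q(z-s_j)}{\prod_{j=1}^q(z-t_j)}=z-m-\sum_{j=1}^q\frac{\kappa_j}{z-t_j},\qquad \frac1{\Theta(z)}=\sum_{j=0}^q\frac{p_j}{z-s_j}.$$

Counting negative factors in the residues shows that $\kappa_j>0$ and $p_j>0$. At infinity,

$$\frac1{\Theta(z)}=\frac1z+\frac m{z^2}+\frac{m^2+\sum_j\kappa_j}{z^3}+O(z^{-4}).$$

Thus $\sum_jp_j\delta_{s_j}$ is a probability measure on $[A,B]$ with mean $m$ and variance $\sum_j\kappa_j$. It follows that $m\in[A,B]$ and $\sum_j\kappa_j\le L^2/4$.

Let $u$ be admissible. For each $j$, either $t_j$ is an atom of $\mu$ and $u(t_j)=0$, or $t_j$ is not an atom of $\sigma$ and $H(t_j)=0$. In both cases

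$$\int u[x,t_j]\,d\sigma(x)=\mu(\{t_j\})\,u'(t_j)+\int_{x\ne t_j}\frac{u(x)}{x-t_j}\,d\sigma(x).$$

Since $u$ vanishes at those $t_j$ that are atoms of $\sigma$, summing gives

$$\tau(u)=\sum_j\kappa_j\,\mu(\{t_j\})\,u'(t_j)-\int_{\mathbb R\setminus\{t_1,\dots,t_q\}}\Theta\,u\,d\sigma.$$

The function $\Theta$ vanishes at every atom of $\nu$, so only the atoms of $\mu$ outside $(A,B)$ contribute to the last integral. At these atoms $\Theta u\ge0$, because $\Theta\le0$ on $(-\infty,A]$ and $\Theta\ge0$ on $[B,\infty)$. $\square$

**Lemma 3.3.** Let $\mu$ be a finitely supported probability measure, and let $\nu$ be any probability measure on $[A,B]$. Let $I$ be a compact interval containing $[A,B]$ and $\operatorname{supp}\mu$. For every admissible $u$,

$$\frac\alpha2\|\mu-\nu\|^2\le\frac{L^2}4\max_{A<z<B}\mu(\{z\})\,u'(z)_++2|I|\sup_I|v-u|+\frac{L^2}2\sup_I|v'-u'|.$$

*Proof.* First let $\nu$ be as in Lemma 3.2. Lemma 3.1 gives

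$$\frac\alpha2\|\sigma\|^2\le\tau(v)=\tau(u)+\tau(v-u).$$

Lemma 3.2 bounds $\tau(u)$ by the first term of the claim. The definition of $\tau$, together with $|\sigma|(\mathbb R)\le2$, bounds $\tau(v-u)$ by the other two.

A general $\nu$ is a weak limit of such measures. Along the approximation, $\mu$ and $u$ stay fixed, the MMD converges, and the velocities converge in $C^1(I)$. $\square$

Theorem 3.1 is property 1 in quantitative form.

**Theorem 3.1.** Let $\mu$ be a compactly supported probability measure on $\mathbb R$ with $v=0$ on $\operatorname{supp}\mu$. Then

$$\mathrm{MMD}^2(\mu,\nu;k)\le\frac{L^2}{2\alpha}\,\sup_z\,\mu(\{z\})\,v'(z)_+.$$

*Proof.* If $\mu$ has finite support, take $u=v$ in Lemma 3.3.

In general, partition $\operatorname{supp}\mu$ into finitely many Borel cells of diameter at most $1/n$, each of which is a single atom or has mass at most $1/n$. Form $\mu_n$ by moving the mass of each cell to one of its points. Then $u=v$ is admissible for $\mu_n$, and

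$$\max_z\mu_n(\{z\})\,v'(z)_+\le\max\Big\{\sup_z\mu(\{z\})\,v'(z)_+,\ \frac{2c_2}n\Big\}.$$

The velocity of $\mu_n-\nu$ tends to $v$ in $C^1$. Apply Lemma 3.3 to $\mu_n$ and let $n\to\infty$. $\square$

**Corollary 3.1.** A compactly supported law $\mu$ has $\mathrm{MMD}(\mu,\nu;k)=0$ in each of the following cases:

1. $\mu$ has no atoms, and $v=0$ on its support.
2. $\mu$ is a local minimum of $\mathrm{MMD}(\cdot,\nu;k)$ in a Wasserstein metric $W_p$, $1\le p\le\infty$.

*Proof.* The first case is immediate. In the second, pushing $\mu$ forward by $\mathrm{id}+\varepsilon v$ changes $\|\sigma\|^2$ by $-2\varepsilon\int v^2d\mu+o(\varepsilon)$. Hence $v=0$ on $\operatorname{supp}\mu$. Splitting an atom $z$ equally between $z\pm\varepsilon$ changes $\|\sigma\|^2$ by $-\mu(\{z\})v'(z)\varepsilon^2+o(\varepsilon^2)$. Hence $v'\le0$ at every atom, and Theorem 3.1 applies. $\square$

We now turn to finitely many particles. A configuration has a *repelling collision* if $x_i=x_j$ for some $i\ne j$ and $v'(x_i)>0$. The instability of such collisions is also used by Logarajah et al. (2026).

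**Theorem 3.2.** Let $N\ge1$, and let $x\in\mathbb R^N$ be a critical point of $J$.

1. If $\nabla^2J(x)$ is positive semidefinite, and in particular if $x$ is a local minimum, then
$$\mathrm{MMD}(\mu_x,\nu;k)\le\sqrt{\frac{c_2}{2\alpha}}\;\frac LN.$$
2. If $x$ has no repelling collision, and in particular if its particles are distinct, then
$$\mathrm{MMD}(\mu_x,\nu;k)\le\frac{\sqrt{c_4}}{2\alpha}\;\frac{L^2}N.$$

For the MQ, these bounds are $hL/(\sqrt2N)$ and $\sqrt3\,h^2L^2/(2N)$.

*Proof.* By (5), $v$ vanishes at every particle. If there is no repelling collision, every atom at which $v'>0$ has mass $1/N$. Theorem 3.1 then gives

$$\|\sigma\|^2\le\frac{L^2}{2\alpha N}\max_iv'(x_i)_+.\tag{7}$$

Part 2 follows from (7) and (4).

For part 1, test the Hessian in (5) on $e_i-e_j$ when $x_i=x_j$ and $i\ne j$. This gives $v'(x_i)\le0$, so (7) applies. Testing it on $e_i$ gives $v'(x_i)\le c_2/N$ for every $i$. $\square$

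Part 2 covers saddle points as well. For this reason the next theorem needs neither noise nor a random initialization.

**Theorem 3.3.** Let $k$ be the MQ and let $0<\lambda\le1/(3h^2)$. From every $x^0\in\mathbb R^N$ with distinct coordinates, gradient descent $x^{t+1}=x^t-\lambda\nabla J(x^t)$ converges to a point $x^\infty$, and

$$\mathrm{MMD}(\mu_{x^\infty},\nu;k)\le\frac{\sqrt3\,h^2L^2}{2N}.$$

The proof is in the appendix. Analyticity gives convergence. The limit has no repelling collision, because two distinct particles near such a collision move apart.

## 4 Limitations of Equal Weights and of Non-Contractive Kernels

In this section we show that the order $1/N$ cannot be improved and that contraction cannot simply be dropped.

**Proposition 4.1.** Let $k$ be the MQ and let $\nu=(1-\frac1{2N})\delta_A+\frac1{2N}\delta_B$. Every $x\in\mathbb R^N$ has $\mathrm{MMD}(\mu_x,\nu;k)\ge c/N$, where $c>0$ depends only on $hL$.

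The proof is in the appendix. In the worst case over targets, the worst local minimum and the global minimum therefore have errors of the same order in $N$.

Killingberg & Langseth (2023) ask four things of a kernel: the metric property, contraction, smoothness and a bounded gradient. The next example has all of them except contraction.

**Proposition 4.2.** Let $\nu=\delta_0$ and

$$k(x,y)=e^{-\varepsilon(x-y)^2}\Big(\cos(x-y)+\tfrac15\cos5(x-y)\Big).$$

For all sufficiently small $\varepsilon>0$ and every even $N$, the loss $J$ has a strict local minimum whose MMD is a positive constant independent of $N$.

*Proof.* The spectral density of $k$ is a positive sum of Gaussians, so its MMD is a metric. Place half of the particles at each of $\pm a$. Then $v$ is odd, and

$$v(a)=\tfrac12\phi'(2a)-\phi'(a),\qquad v'(a)=\tfrac12\phi''(0)+\tfrac12\phi''(2a)-\phi''(a).$$

At $\varepsilon=0$ we have $\phi'(t)=\sin t+\sin5t$. At $a=\pi/3$, the first expression vanishes and has derivative $-6$ with respect to $a$. The second expression equals $-3/2$.

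For small $\varepsilon>0$, the implicit function theorem gives $a$ near $\pi/3$ with $v(\pm a)=0$ and $v'(\pm a)<0$. By (1) and (5), the Hessian is positive definite. The law $\frac12(\delta_{-a}+\delta_a)$ differs from $\nu$ and does not depend on $N$. $\square$

## 5 Policy Evaluation

We now return to reinforcement learning. Each state has particles $x(s)\in\mathbb R^N$ and target particles $\bar x(s)\in\mathbb R^N$. A transition $(R,S')$ from $s$ gives

$$\hat v(z)=\frac1N\sum_{j=1}^N\Big[\phi'\big(z-x_j(s)\big)-\phi'\big(z-R-\gamma\bar x_j(S')\big)\Big].\tag{8}$$

This is an unbiased estimate of the velocity for the target $(\mathcal T^\pi\mu_{\bar x})_s$. Up to a constant factor, $(\hat v(x_i(s)))_i$ is the negative gradient of the loss $\widehat{\mathrm{MMD}}{}_b^2$ used by Nguyen-Tang et al. (2021) and by Killingberg & Langseth (2023).

Algorithm 1 is tabular moment matching with minibatches and periodically frozen targets. We add one step, a projection that keeps the particles in range and slightly apart. Let $[A,B]=[r_-/(1-\gamma),\,r_+/(1-\gamma)]$, $L=B-A$ and $\delta=L/N^3$, and define

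$$\mathcal C=\{x\in\mathbb R^N:\ x_1\ge A,\ \ x_N\le B,\ \ x_{i+1}-x_i\ge\delta\text{ for all }i<N\}.$$

The Euclidean projection $\Pi_{\mathcal C}$ is a bounded isotonic regression.

---

**Algorithm 1** Projected moment-matching policy evaluation.

**Require:** integers $n,T,M$, and any $x(s)\in\mathcal C$ for each $s$

Repeat $n$ times:

1. Freeze the targets: $\bar x\leftarrow x$.
2. For each state $s$, repeat $T$ times:
   - Draw $M$ fresh independent transitions from $P(\cdot\mid s)$.
   - Let $\hat g_i$ be the average of $\hat v(x_i(s))$ over these transitions.
   - Set $x(s)\leftarrow\Pi_{\mathcal C}\big(x(s)+\hat g/(3c_2)\big)$.

**return** $x$

---

**Theorem 5.1.** Let $k$ be $\alpha$-contractive and let $T,M\ge N^{18}$. From every initialization, the output of Algorithm 1 satisfies

$$\max_s\,\mathbb E\,\mathrm{MMD}(\mu_{x(s)},\eta^\pi_s;k)\le\gamma^{\alpha n/2}\sqrt{c_2}\,L+\frac C{(1-\gamma^{\alpha/2})\,N},$$

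where $C$ depends only on $\alpha$, $c_2$, $c_4$ and $L$.

The proof is in the appendix. Its main step turns Lemma 3.3 into a gradient-dominance inequality on $\mathcal C$. We have not optimized the exponent 18.

For the MQ, the order $1/N$ is again optimal. The target in Proposition 4.1 is the return distribution of a state that earns $r_+$ forever with probability $1/(2N)$, and $r_-$ forever otherwise.

The unmodified online algorithm uses one transition per update, no projection and no frozen targets:

$$x_i^{t+1}(s)=x_i^t(s)+\lambda_t(s)\,\hat v\big(x_i^t(s)\big),\qquad \bar x=x^t.\tag{9}$$

The step size $\lambda_t(s)$ is determined by the past, and is zero if $s$ is not updated at time $t$. Given the past, the transition has law $P(\cdot\mid s)$. This includes learning along a single trajectory.

**Theorem 5.2.** Let $k$ be the MQ. Suppose that the initial particles at each state are distinct and that $0\le\lambda_t(s)\le1/(3h^2)$. Suppose also that, almost surely, $\sum_t\lambda_t(s)=\infty$ and $\sum_t\lambda_t(s)^2<\infty$ for every $s$. Then, almost surely on the event that (9) converges, its limit $x$ satisfies

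$$\max_s\,\mathrm{MMD}(\mu_{x(s)},\eta^\pi_s;k)\le\frac{C\log^2(2N)}N,$$

where $C$ depends only on $\gamma$ and $h(r_+-r_-)$.

The proof is in the appendix. The logarithm comes from bounding how far a stationary particle can lie outside the support of its target.

## 6 Discussion and Conclusions

Contraction is usually required so that exact Bellman updates converge. We have shown that on the real line it has two further consequences for smooth kernels:

1. The MMD has no spurious local minima among compactly supported laws, and all local minima with $N$ particles have error $O(1/N)$.
2. With frozen targets and a projection, stochastic gradient steps reach this accuracy in policy evaluation at polynomial cost.

This gives a new reason to use the multiquadric kernel. By Proposition 4.2, its other three desirable properties would not be enough.

The results have the following limits:

- Theorem 5.2 bounds the error of any limit of the online iteration. It does not assert that the iteration converges.
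- Lemma 3.2 uses the order of the real line, so vector-valued returns are not covered. Nor do we treat control or function approximation.
- The error bounds of order $1/N$ are sharp in $N$ only. We do not claim sharp dependence on $h$, $L$ or $\gamma$, and the sample sizes in Theorem 5.1 are far larger than those used in practice.

## A Proofs

For $\sigma$ of mass zero, we write $\Sigma(z)=\sigma((-\infty,z])$.

**Proof of Theorem 3.3.** We have $\big|\phi(t)-h|t|\big|\le1$ and $-\iint|x-y|\,d\sigma\,d\sigma=2\int\Sigma^2$. Between $[A,B]$ and any particle outside it, $|\Sigma|\ge1/N$. Therefore

$$\|\sigma\|^2\ge\frac{2h}{N^2}\max_i\operatorname{dist}(x_i,[A,B])-4,$$

so $J$ has bounded sublevel sets. Since $\nabla J$ is $3h^2$-Lipschitz,

$$J(x^t)-J(x^{t+1})\ge\tfrac\lambda2|\nabla J(x^t)|^2=\tfrac12|\nabla J(x^t)|\,|x^{t+1}-x^t|.$$

We use Theorem 3.2 of Absil et al. (2005). It concerns a real analytic $J$ and a sequence satisfying $J(x^t)-J(x^{t+1})\ge c|\nabla J(x^t)||x^{t+1}-x^t|$ for some $c>0$, with $x^{t+1}=x^t$ whenever $J(x^{t+1})=J(x^t)$. It states that such a sequence either tends to infinity or converges. Our $J$ is analytic and our sequence is bounded, so $x^t\to x^\infty$. The update rule shows that $x^\infty$ is critical.

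Let $v_t$ be the velocity at step $t$. Then

$$x_i^{t+1}-x_j^{t+1}=\big(1+\lambda v_t[x_i^t,x_j^t]\big)(x_i^t-x_j^t).$$

By (4), the factor is at least $1/3$, so the particles remain distinct. If $x^\infty$ had a repelling collision between $i$ and $j$, the factor would tend to $1+\lambda v_\infty'(x_i^\infty)>1$. Their distance could then not tend to zero. Theorem 3.2(2) now applies. $\square$

**Lemma A.1.** Let $k$ be the MQ with $h=1$, and let $F$ be holomorphic near the strip $|\operatorname{Im}z|\le\frac12$. If

$$\mathcal M(F):=\sup_{|b|\le1/2}\|F'(\cdot+ib)\|_{L^2(\mathbb R)}<\infty,$$

then $|\int F\,d\sigma|\le\mathcal M(F)\,\|\sigma\|$ for every compactly supported $\sigma$ of mass zero.

*Proof.* The Fourier transform of $\phi''(t)=(1+t^2)^{-3/2}$ is $2|\omega|K_1(|\omega|)$, where $K_1$ is the modified Bessel function. For $\omega>0$,

$$\omega K_1(\omega)=\omega\int_0^\infty e^{-\omega\cosh u}\cosh u\,du\ge\omega\int_0^\infty e^{-\omega\cosh u}\sinh u\,du=e^{-\omega}.$$

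Hence (1) gives $\|\sigma\|^2\ge\frac1\pi\int|\hat\Sigma|^2e^{-|\omega|}d\omega$. The Paley–Wiener theorem for a strip gives

$$\int|\widehat{F'}|^2(e^\omega+e^{-\omega})\,d\omega\le4\pi\,\mathcal M(F)^2.$$

Apply Plancherel's theorem and the Cauchy–Schwarz inequality to $\int F\,d\sigma=-\int F'\Sigma$. $\square$

**Proof of Proposition 4.1.** Rescale so that $h=1$, and put

$$F(z)=\frac{1-e^{-(z-A)^2}}{1-e^{-L^2}}.$$

Then $F\ge0$ on $\mathbb R$, and $N\int F\,d\nu=N\int F^2d\nu=\frac12$. Since $\sum_iF(x_i)^2\le(\sum_iF(x_i))^2$, either $\sum_iF(x_i)\ge0.6$ or $\sum_iF(x_i)^2\le0.36$. Thus one of $|\int F\,d\sigma|$ and $|\int F^2d\sigma|$ is at least $0.1/N$. Both $\mathcal M(F)$ and $\mathcal M(F^2)$ are finite and depend only on $L$, so Lemma A.1 gives the claim. $\square$

In the next lemma and in the proof of Theorem 5.1, constants depend only on $\alpha,c_2,c_4,L$.

**Lemma A.2.** Let $\nu$ be a probability measure on $[A,B]$ and let $x\in\mathcal C$. Put

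$$G(x)=\max_{y\in\mathcal C}\sum_iv(x_i)(y_i-x_i).$$

Then $\|\mu_x-\nu\|^2\le C_1\big(N^{-2}+N^6G(x)\big)$ for a constant $C_1\ge2$.

*Proof.* Call $z\in(A,B)$ a *sink* if $v(z)=0$ and $v'(z)\le0$. Call $A$ a sink if $v(A)\le0$, and $B$ a sink if $v(B)\ge0$. Call a particle *free* if there is no sink within distance $N\delta$ of it.

We first show that every free particle satisfies

$$|v(x_i)|\le G/\delta.\tag{10}$$

By symmetry, suppose that $v(x_i)>0$. The first zero of $v$ in $[x_i,B]$ is a sink, and $B$ is a sink if there is no such zero. Hence $x_i+N\delta<B$, and $v>0$ on $[x_i,x_i+N\delta]$. Define

$$y_j=x_j\quad(j<i),\qquad y_j=\max\{x_j,\ x_i+(j-i+1)\delta\}\quad(j\ge i).$$

Then $y\in\mathcal C$ and $y_i=x_i+\delta$. Every particle that moves starts in $[x_i,x_i+N\delta]$ and moves to the right. So $G\ge\delta\,v(x_i)$, which proves (10).

Move each particle that is not free to a sink within distance $N\delta$. Let $\tilde\mu$ be the resulting law, and let $\tilde v$ be the velocity of $\tilde\mu-\nu$. Then

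$$\|\tilde\mu-\mu_x\|+\sup|\tilde v-v|+\sup|\tilde v'-v'|\le CN\delta.\tag{11}$$

Let $\chi(t)=\cos^2(\pi t)\mathbf 1_{|t|\le1/2}$, and define

$$u(z)=v(z)-\sum_{i\text{ free}}v(x_i)\,\chi\Big(\frac{z-x_i}\delta\Big).$$

The supports of these bumps have disjoint interiors and contain no sink. Thus $u$ is admissible for $\tilde\mu$, and $u'=v'$ at every atom of $\tilde\mu$. An atom in $(A,B)$ is either a sink, where $u'\le0$, or a free particle, which has mass $1/N$. By (10), we also have $|u-v|\le G/\delta$ and $|u'-v'|\le\pi G/\delta^2$.

Lemma 3.3 with $I=[A,B]$, together with (4) and (11), now gives

$$\|\tilde\mu-\nu\|^2\le C\Big(\frac{\|\mu_x-\nu\|}N+N\delta+\frac G{\delta^2}\Big).$$

By (11), the same bound holds for $\|\mu_x-\nu\|^2$ with a larger constant. Insert $\delta=L/N^3$, and absorb the first term using $Ca/N\le a^2/2+C^2/(2N^2)$. $\square$

**Proof of Theorem 5.1.** Fix one inner loop and condition on its starting point. Its target $\nu=(\mathcal T^\pi\mu_{\bar x})_s$ is supported in $[A,B]$. We begin with the usual descent estimate for projected minibatch gradients (cf. Ghadimi et al., 2016).

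Put $\ell=3c_2$, $g=-\nabla J(x)$ and $\xi=\hat g-g$. Each value of (8) at a particle is bounded by $2c_2L$. Hence, given $x$, we have $\mathbb E\xi=0$ and $\mathbb E|\xi|^2\le4c_2^2L^2N/M$.

The next iterate $x^+$ minimizes $-\langle\hat g,y-x\rangle+\frac\ell2|y-x|^2$ over $y\in\mathcal C$. Since $\nabla J$ is $\ell$-Lipschitz, every $y\in\mathcal C$ satisfies

$$J(x^+)\le J(x)-\langle g,y-x\rangle+\tfrac\ell2|y-x|^2+\langle\xi,x^+-y\rangle.$$

Take $y=x+N^{-9}(y^*-x)$, where $y^*$ attains $G(x)$. Both $y$ and $x^\circ=\Pi_{\mathcal C}(x+g/\ell)$ are determined by $x$, and $|x^+-x^\circ|\le|\xi|/\ell$. The last term therefore has conditional mean at most $\mathbb E|\xi|^2/\ell$. Using $|y^*-x|^2\le NL^2$ and $M\ge N^{18}$, we obtain

$$\mathbb E[J(x^+)\mid x]\le J(x)-N^{-9}G(x)+CN^{-17}.$$

Let $E_t$ be the expected squared MMD to $\nu$ after $t$ inner steps. Multiplying by $2/N$ and applying Lemma A.2 gives

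$$E_{t+1}\le\Big(1-\frac2{C_1N^{16}}\Big)E_t+\frac{C}{N^{18}}.$$

Since $E_0\le c_2L^2$ and $T\ge N^{18}$, it follows that $E_T\le CN^{-2}$.

Let $d_n=\max_s\mathbb E\|\mu_{x(s)}-\eta^\pi_s\|$ after $n$ outer iterations. The triangle inequality, Jensen's inequality and (3) give $d_{n+1}\le\gamma^{\alpha/2}d_n+C/N$. Finally, $d_0\le\sqrt{c_2}L$. $\square$

**Lemma A.3.** Let $k$ be the MQ with $h=1$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. If $\nu$ is supported in a compact interval $I$, and $x\in\mathbb R^N$ has $v(x_i)=0$, then

$$\operatorname{dist}(x_i,I)\le C_\varepsilon\log(2N)+\varepsilon\sqrt{N\|\mu_x-\nu\|}.$$

*Proof.* Let $d=\operatorname{dist}(x_i,I)>0$. After a translation and possibly a reflection, $x_i=0$ and $I\subset[d,\infty)$. For a parameter $w\ge1$, put

$$f(z)=1-\frac z{\sqrt{1+z^2}},\qquad \psi(z)=\frac1{1+e^{-(z-d/2)/w}}.$$

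The condition $v(0)=0$ says that $\int f\,d\sigma=0$. On $\mathbb R$, the function $f(1-\psi)$ is positive. It is at least $\frac12$ at the origin and at most $e^{-d/(2w)}$ on $I$. If $d\ge2w\log(4N)$, it follows that

$$-\int f\psi\,d\sigma=\int f(1-\psi)\,d\sigma\ge\frac1{2N}-e^{-d/(2w)}\ge\frac1{4N}.\tag{12}$$

Now let $z=y+ib$ with $|b|\le\frac12$. Then $\operatorname{Re}(1+z^2)\ge\frac34+y^2$, and $f(z)\to0$ as $y\to+\infty$. Also, $e^{-(z-d/2)/w}$ has positive real part. With an absolute constant $C$, these facts give

$$|f'(z)|\le C(1+|y|)^{-3},\qquad |f(z)|\le C(1+y_+)^{-2},$$

$$|\psi(z)|\le\min\{1,e^{(y-d/2)/w}\},\qquad|\psi'(z)|\le w^{-1}e^{-|y-d/2|/w}.$$

Splitting the $L^2$ norm of $(f\psi)'$ at $y=d/4$ yields

$$\mathcal M(f\psi)\le C\big(e^{-d/(4w)}+d^{-5/2}+w^{-1/2}d^{-2}\big).$$

For $d$ above a threshold $d_0(w)$, the right side is at most $3Cw^{-1/2}d^{-2}$. By (12) and Lemma A.1, either $d\le\max\{d_0(w),\,2w\log(4N)\}$ or $d^2\le12Cw^{-1/2}N\|\sigma\|$. Choose $w$ so that $12Cw^{-1/2}\le\varepsilon^2$. $\square$

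**Proof of Theorem 5.2.** Rescale so that $h=1$. Fix a state and omit it from the notation. Let $\hat v_t$ be the function (8) at time $t$, and let $v_t$ be its conditional mean. We have $|\hat v_t|\le2$ and $|\hat v_t'|\le2$. The martingales

$$\sum_t\lambda_t(\hat v_t-v_t)(x_i^t),\qquad\sum_t\lambda_t(\hat v_t-v_t)[x_i^t,x_j^t]$$

therefore have almost surely finite predictable quadratic variation, and converge almost surely. We work on the event that they converge, for all states and indices, and that $x^t\to x$. Then $v_t\to v$ in $C^1$, where $v$ is the velocity of $\sigma_s=\mu_{x(s)}-(\mathcal T^\pi\mu_x)_s$.

By (9), the series $\sum_t\lambda_tv_t(x_i^t)$ converges. Since $\sum_t\lambda_t=\infty$, this forces $v(x_i)=0$ for every $i$.

Each step multiplies $x_i^t-x_j^t$ by $1+\lambda_t\hat v_t[x_i^t,x_j^t]\in[\frac13,\frac53]$. Expanding the logarithm and using $\sum_t\lambda_t^2<\infty$, we obtain, for $i\ne j$,

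$$\log|x_i^n-x_j^n|=\sum_{t<n}\lambda_t\,v_t[x_i^t,x_j^t]+O(1).$$

At a repelling collision, the right side would tend to $+\infty$ and the left side to $-\infty$. So the limit has no repelling collision.

Let $W$ be the diameter of the set of all limiting particles, over all states. Every target $(\mathcal T^\pi\mu_x)_s$ is supported in one common interval of length $L_*=r_+-r_-+\gamma W$. Theorem 3.2(2), applied with this interval, gives

$$\|\sigma_s\|\le L_*^2/N\qquad\text{for every }s.\tag{13}$$

By Lemma A.3 and (13), we have $W\le(1+2\varepsilon)L_*+2C_\varepsilon\log(2N)$. Taking $\varepsilon=(1-\gamma)/4$ gives

$$\tfrac{1-\gamma}2\,L_*\le r_+-r_-+2C_\varepsilon\log(2N).$$

Hence $L_*\le C\log(2N)$. Finally, (3) and (13) give

$$\max_s\|\mu_{x(s)}-\eta^\pi_s\|\le\frac{\max_s\|\sigma_s\|}{1-\sqrt\gamma}\le\frac{C\log^2(2N)}N.\qquad\square$$
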